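# Optimal loss-carry-forward taxation until a general draw-down time for arbitrary spectrally negative Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang (2019) maximized the expected discounted loss-carry-forward tax paid by a spectrally negative Lévy risk process before a general draw-down time. They assumed that the data are smooth and that a certain function $g$ changes sign at most once. We remove both assumptions. We allow any spectrally negative Lévy process, any Borel draw-down function whose depth is locally bounded away from zero, a bounded terminal payoff, and all progressively measurable tax rates in $[\gamma_1,\gamma_2]\subset[0,1]$. For $\gamma_2=1$ we give the value in closed form. For $\gamma_2<1$ we identify the value and all optimal strategies. In the setting of Wang and Zhang, the number of switches needed between the two extreme rates is at most the number of sign changes of $g$, and this bound is sharp in every model. For classical ruin, every bounded open set is the low-tax region of some Cramér–Lundberg model with a smooth claim density. Finally, for nondecreasing depth and no terminal payoff, threshold strategies secure the fraction $\gamma_2$ of the optimum, and this fraction is sharp when $\gamma_1=0$.

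## 1 Introduction

Loss-carry-forward taxation entered risk theory with Albrecher and Hipp (2007). The insurer pays a fraction of its income as tax, but only while its surplus stands at a record level. For spectrally negative Lévy processes, the literature relevant here addresses three questions: (1) computing the return of a given strategy; (2) choosing the best level at which to start taxation; and (3) optimizing over variable tax rates.

For (1), Albrecher et al. (2008) treated constant rates, and Kyprianou and Zhou (2009) treated rates that depend on the running maximum. Avram et al. (2017) replaced ruin by a linear draw-down time. General draw-down times were studied by Li et al. (2019) and, for taxed Markov processes, by Avram et al. (2021).

For (2), the best threshold was found by Albrecher et al. (2008) under conditions on the process. Wang et al. (2021) added a terminal value at ruin, assuming a completely monotone Lévy density.

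Question (3) was posed by Wang and Hu (2012), who solved it for ruin when the derivative of the scale function is strictly convex. Their rates are functions of the pre-tax maximum. Al Ghanim et al. (2020) related such rates to functions of the post-tax maximum, and Al Ghanim (2020) studied the ruin problem with adapted rates. Al Ghanim et al. (2024) proved threshold optimality in a different problem, where compulsory bailouts prevent ruin.

The work closest to ours is Wang and Zhang (2019), which treats (3) for a general draw-down time. They take a $C^1$ draw-down function, a $C^2$ scale function, a nonnegative mean, and rates that are functions of the pre-tax maximum. Their Assumption 1 requires the function $g$ in (5.1) below to change sign at most once. Their Propositions 5–7 then give an optimal strategy with at most one switch. Assumption 1 can fail even for Brownian motion with a proportional draw-down. As far as we know, the problem has not been solved without a shape condition of this kind, even for classical ruin.

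This paper solves it for every spectrally negative Lévy process. We require only a positive discount rate, a Borel draw-down depth that is locally bounded away from zero, and a bounded terminal payoff. The results are as follows, with $\gamma_2<1$ in (b)–(d).

- **(a) Solution.** Theorem 1 determines the value and all optimal progressively measurable strategies when $\gamma_2<1$. Theorem 2 gives the value when $\gamma_2=1$.
- **(b) Number of switches.** Theorem 3 bounds the number of switches by the number of turning points of an explicit function. In the setting of Wang and Zhang this is the number of sign changes of $g$, and the bound is sharp in every model. Their Assumption 1 is therefore exactly the condition for one switch to suffice for all pairs of rates. Under a continuity condition, Theorem 4 computes the switching levels when there are finitely many.
- **(c) Possible shapes.** For classical ruin without terminal payoff, every bounded open set is the low-tax region of a smooth Cramér–Lundberg model (Theorem 5). For Brownian motion with a proportional draw-down and no terminal payoff, the number of switches is zero or two, never one (Proposition 3).
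- **(d) Cost of thresholds.** For nondecreasing depth and no terminal payoff, threshold strategies secure the fraction $\gamma_2$ of the optimum. This is sharp when $\gamma_1=0$ (Theorem 6).

We do not guess the shape of the solution. We construct a global solution of the Hamilton–Jacobi–Bellman (HJB) equation by a contraction, and verify it through an exact formula for the loss of an arbitrary strategy.

Several ingredients come from earlier work. The HJB equation and its switching criterion are due to Wang and Hu (2012) and Wang and Zhang (2019). The use of excursions after an exponential change of measure follows Kyprianou and Zhou (2009). Theorem 3 is a variation-diminishing statement in the spirit of Karlin (1968). For dividend problems, Avram et al. (2015) gave a recursion for band levels, and Azcue and Muler (2012) gave an example with infinitely many bands.

Section 2 states the problem and Section 3 computes returns. Section 4 solves the problem, and Section 5 describes the solution. Section 6 contains examples, and Section 7 compares the optimum with threshold strategies. The longer proofs are in the Appendix.

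## 2 Mathematical formulation of the problem

Let $X$ be a Lévy process with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. We assume that $X$ has no positive jumps and that its paths are not monotone. Under $\mathbb P_x$ it starts at $x$. Put $\bar X(t)=\sup_{s\le t}X(s)$.

Let $I$ be $[0,\infty)$ or $(0,\infty)$, and let $x\in I$. A *draw-down function* is a Borel function $\xi:I\to\mathbb R$ whose *depth* $\bar\xi(y)=y-\xi(y)$ has a positive infimum on each compact subset of $I$. Classical ruin is the case $\xi\equiv0$, $I=(0,\infty)$.

Fix $0\le\gamma_1<\gamma_2\le1$. A *strategy* is a progressively measurable process $\gamma$ with values in $[\gamma_1,\gamma_2]$. The taxed surplus and its running supremum are

$$
U(t)=X(t)-\int_0^t\gamma(s)\,d\bar X(s),\qquad \bar U(t)=x+\int_0^t(1-\gamma(s))\,d\bar X(s). \tag{2.1}
$$

To check the second formula, note that its right side is continuous, nondecreasing, and equal to $U+\bar X-X\ge U$. At the first time at which $\bar X$ reaches its current value, $\bar X-X$ or its left limit vanishes, so this upper bound is the supremum. In particular $\bar U-U=\bar X-X$.

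The general draw-down time is

$$
\tau=\inf\{t\ge0:U(t)<\xi(\bar U(t))\}=\inf\{t\ge0:\bar X(t)-X(t)>\bar\xi(\bar U(t))\}.
$$

Fix $q>0$ and a bounded Borel function $w:I\times\mathbb R\to\mathbb R$. The return of $\gamma$ and the optimal return are

$$
f_\gamma(x)=\mathbb E_x\Big[\int_0^\tau e^{-qt}\gamma(t)\,d\bar X(t)+e^{-q\tau}w(\bar U(\tau),U(\tau))\Big],\qquad f(x)=\sup_\gamma f_\gamma(x).
$$

Terms discounted at an infinite time are zero. The objective of Wang and Zhang (2019) is the case $w\equiv0$.

Let $\psi(\theta)=\log\mathbb E_0e^{\theta X(1)}$, and let $\Phi>0$ solve $\psi(\Phi)=q$. The scale function $W=W^{(q)}$ is the continuous function on $[0,\infty)$ with Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi$. We write $W'$ for its right derivative. Put $T_s=\inf\{t:X(t)>x+s\}$ for $s\ge0$.

We use two standard facts; see Bertoin (1996, Chapters IV and VII) and Kyprianou (2014, Chapter 8, in particular Lemma 8.2).

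**(F1)** $T_0=0$ almost surely, and $\mathbb E_xe^{-qT_s}=e^{-\Phi s}$.

**(F2)** Under the change of measure with density $e^{\Phi(X(t)-x)-qt}$, the process $X$ is a spectrally negative Lévy process drifting to $+\infty$. Its excursions
$$\varepsilon_s(u)=x+s-X(T_{s-}+u),\qquad 0\le u<T_s-T_{s-},$$
form a Poisson point process with intensity $ds\,n(d\varepsilon)$. Their heights $\bar\varepsilon=\sup\varepsilon$ satisfy
$$
n(\bar\varepsilon>z)=\frac{W'(z)}{W(z)}-\Phi,\qquad z>0 .
$$

Thus $W'/W$ is finite and nonincreasing on $(0,\infty)$, with limit $\Phi$. Define

$$
\nu(y)=\frac{W'(\bar\xi(y))}{W(\bar\xi(y))},\qquad \Lambda(x,y)=\exp\Big(-\int_x^y\nu(z)\,dz\Big).
$$

The function $\nu$ is Borel and locally bounded, and $\nu\ge\Phi$. With $\ell_y=\inf\{t:\bar X(t)-X(t)>\bar\xi(y)\}$, put

$$
h(y)=\frac1{\nu(y)}+\mathbb E_0\Big[e^{-q\ell_y}\,w\big(y,\;y-(\bar X-X)(\ell_y)\big)\Big]. \tag{2.2}
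$$

The function $h$ is bounded and Borel, and it does not depend on $\gamma_1,\gamma_2$. If $w\equiv0$, then $h=1/\nu$. If $w$ is a constant $w_0$, then by Avram et al. (2004, Theorem 1) the expectation in (2.2) equals
$$w_0\Big(1+q\int_0^zW(u)\,du-\frac{qW(z)^2}{W'(z)}\Big),\qquad z=\bar\xi(y).$$

We write $\beta_i=1/(1-\gamma_i)$ when $\gamma_i<1$. For a function $u$ on $I$, we write $\|u\|$ for its supremum norm and
$$\tilde u(y)=u(y)-y.$$
A solution of a differential equation means a locally absolutely continuous function satisfying it almost everywhere.

## 3 An exit identity and the return of a tax rule

For $c\in[0,1]$ put
$$\mathcal A_cF=(1-c)(F'-1)-\nu\,(F-h).$$
The following identity holds for all strategies and needs no smoothness of $W$ or $\xi$.

**Proposition 1.** *Let $\gamma$ be progressively measurable with values in $[0,1]$. Let $F$ be a primitive of a locally bounded Borel function $F'$ defined at every point of $[x,\infty)$. Then, for $r>0$,*

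$$
\begin{aligned}
&\mathbb E_x\Big[\int_0^{\tau\wedge T_r}e^{-qt}\gamma(t)\,d\bar X(t)+e^{-q\tau}w(\bar U(\tau),U(\tau))\mathbf 1_{\{\tau<T_r\}}+e^{-qT_r}F(\bar U(T_r))\mathbf 1_{\{T_r<\tau\}}\Big]\\
&\qquad=F(x)+\mathbb E_x\int_0^{\tau\wedge T_r}e^{-qt}\,\mathcal A_{\gamma(t)}F(\bar U(t))\,d\bar X(t).
\end{aligned}\tag{3.1}
$$

The proof is in Appendix A.1. As $r\to\infty$, the first two terms on the left converge to $f_\gamma(x)$, by monotone and dominated convergence. If $F(\bar U)$ is bounded, the third term tends to zero by (F1).

Suppose that $\gamma_2<1$. A *rule* is a Borel function $\delta:I\to[\gamma_1,\gamma_2]$, and we put $\beta_\delta=1/(1-\delta)$. Let $Y$ be the inverse of the bi-Lipschitz map $y\mapsto\int_x^y\beta_\delta$. Then $Y'=1-\delta(Y)$ almost everywhere. By (2.1), the strategy $\gamma(t)=\delta(Y(\bar X(t)-x))$ satisfies
$$\bar U(t)=Y(\bar X(t)-x),\qquad \gamma(t)=\delta(\bar U(t)).$$
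This is the correspondence of Al Ghanim et al. (2020). The strategy is a function of $\bar X(t)$, so it also belongs to the class used by Wang and Zhang. We denote its return by $f_\delta$.

**Proposition 2.** *For every rule $\delta$, the function $f_\delta$ is the unique bounded solution of*
$$
F'=1+\beta_\delta\,\nu\,(F-h). \tag{3.2}
$$
*It is given by*
$$
f_\delta(x)=\int_x^\infty(\beta_\delta\nu h-1)(y)\,e^{-\int_x^y\beta_\delta\nu}\,dy. \tag{3.3}
$$
*Equivalently, $\tilde f_\delta(x)$ is the mean of $\tilde h$ under a probability density on $(x,\infty)$:*
$$
\tilde f_\delta(x)=\int_x^\infty\tilde h(y)\,\beta_\delta(y)\nu(y)\,e^{-\int_x^y\beta_\delta\nu}\,dy. \tag{3.4}
$$

The proof is in Appendix A.2. For $w\equiv0$ and continuous $\xi$, formula (3.3) is Remark 1 of Wang and Zhang (2019) after a change of variable. When $\gamma_i<1$, the return of the constant rate $\gamma_i$ is

$$
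f_i(x)=\int_x^\infty(\beta_i\nu h-1)(y)\,\Lambda(x,y)^{\beta_i}\,dy .
$$

## 4 The HJB equation and its verification

The HJB equation is $\max_{c\in[\gamma_1,\gamma_2]}\mathcal A_cF=0$. When $\gamma_2<1$, division by $1-c$ shows that it is equivalent to

$$
F'=1+\beta_1\nu\,(F-h)^+-\beta_2\nu\,(F-h)^-. \tag{4.1}
$$

For bounded continuous $F$ on $I$, define

$$
\mathcal TF(x)=f_2(x)+(\beta_2-\beta_1)\int_x^\infty\Lambda(x,y)^{\beta_2}\,\nu(y)\,(F(y)-h(y))^+\,dy .
$$

**Theorem 1.** *Let $X,\xi,w,q$ be as in Section 2, and let $0\le\gamma_1<\gamma_2<1$.*

*(i) The optimal return $f$ is the unique bounded solution of (4.1). The iterates $\mathcal T^mf_2$ increase to $f$, and*
$$
\|f-\mathcal T^mf_2\|\le\Big(\frac{\gamma_2-\gamma_1}{1-\gamma_1}\Big)^m\|f-f_2\|.
$$

*(ii) The rule*
$$
\delta^*=\gamma_1\mathbf 1_{\{f>h\}}+\gamma_2\mathbf 1_{\{f\le h\}}
$$
*is optimal for every $x\in I$. Every strategy $\gamma$ satisfies*
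$$
f(x)-f_\gamma(x)=\mathbb E_x\int_0^\tau e^{-qt}\,\big(\beta_{\delta^*}\nu\,|f-h|\big)(\bar U(t))\;\big|\gamma(t)-\delta^*(\bar U(t))\big|\,d\bar X(t). \tag{4.2}
$$
*Hence $\gamma$ is optimal exactly when, almost surely, this integrand vanishes $d\bar X$-almost everywhere before $\tau$.*

*(iii) A rule is optimal for every $x\in I$ if and only if it equals $\gamma_1$ almost everywhere on $\{f>h\}$ and $\gamma_2$ almost everywhere on $\{f<h\}$.*

The proof is in Appendix A.3. We call $\{f>h\}$ the *low-tax region*.

**Remark 1.** If $\nu$ and $h$ are continuous, (4.1) shows that $f\in C^1$. This regularity is a hypothesis in Proposition 3 of Wang and Zhang (2019). Also, $h$ does not depend on the rates, so enlarging $[\gamma_1,\gamma_2]$ can only enlarge the low-tax region.

**Theorem 2.** *Let $X,\xi,w,q$ be as in Section 2, and let $0\le\gamma_1<\gamma_2=1$. Then*
$$
f(x)=\sup_{b\ge x}\Big\{f_1(x)+\Lambda(x,b)^{\beta_1}\big(h(b)-f_1(b)\big)\Big\}. \tag{4.3}
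$$
*The expression in braces is the return of the strategy that uses the rate $\gamma_1$ until $\bar U$ reaches $b$, and the rate $1$ afterwards.*

The proof is in Appendix A.4. Taking $b=x$ shows that $h(x)$ is the return from taxing at rate $1$. Theorem 1 therefore prescribes the low rate exactly where optimal continuation is worth more than confiscating all future record gains.

## 5 Structure of the optimal return function and strategy

In this section $\gamma_2<1$. A rule has *$m$ switches* if $I$ splits into $m+1$ consecutive nondegenerate intervals on which the rule alternates between the values $\gamma_1$ and $\gamma_2$. Let $S=S(\gamma_1,\gamma_2)$ be the least number of switches of a rule that is optimal for every $x$. We put $S=\infty$ if no such rule exists.

For a nonconstant function $u$ on $I$, let $N(u)$ be its number of *turning points*. This is the supremum of those $m$ for which there are $y_0<\dots<y_{m+1}$ such that the increments $u(y_{i+1})-u(y_i)$ are nonzero and alternate in sign. For continuous $u$, the number $N(u)+1$ is the least number of consecutive intervals, covering $I$, on which $u$ is alternately nondecreasing and nonincreasing. For $u\in C^1$, $N(u)$ is the number of sign changes of $u'$.

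**Theorem 3.** *Under the assumptions of Theorem 1, the following hold.*

*(i) $S=N(\tilde f)\le N(\tilde h)$. An optimal rule with finitely many switches uses $\gamma_2$ on its unbounded interval.*

*(ii) Suppose that $h$ is right-continuous. For every integer $m\le N(\tilde h)$ there is $\gamma_0<1$ such that $S(\gamma_1,\gamma_2)\ge m$ whenever $\gamma_0\le\gamma_1<\gamma_2<1$. Consequently*
$$\sup_{0\le\gamma_1<\gamma_2<1}S(\gamma_1,\gamma_2)=N(\tilde h).$$

**Proof.** (i) By (4.1),
$$
\tilde f'=\beta_{\delta^*}\nu\,(\tilde f-\tilde h)\quad\text{almost everywhere.}
$$
By Theorem 1(iii), a rule with finitely many switches is therefore optimal exactly when $\tilde f$ is nondecreasing on its $\gamma_1$-intervals and nonincreasing on its $\gamma_2$-intervals. This gives $S=N(\tilde f)$. Since $f$ is bounded, $\tilde f\to-\infty$, so the last rate is $\gamma_2$.

Now let $y_0<\dots<y_{m+1}$ be an alternating sequence for $\tilde f$. Call its points peaks and troughs in the obvious way. Let $\epsilon>0$ be less than half of every absolute increment.

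Suppose that $y_i$ is a trough, with $i\le m$. Let $y'\in(y_i,y_{i+1})$ be the first point after $y_i$ at which $\tilde f=\tilde f(y_i)+\epsilon$. Then $\tilde f'>0$ on a subset of $(y_i,y')$ of positive measure. So some $z_i\in(y_i,y')$ satisfies
$$\tilde h(z_i)<\tilde f(z_i)<\tilde f(y_i)+\epsilon .$$
If $y_i$ is a peak, the same argument gives $z_i\in(y_i,y_{i+1})$ with $\tilde h(z_i)>\tilde f(y_i)-\epsilon$.

By (3.4), $\tilde f(y_{m+1})$ is a mean of $\tilde h$ over $(y_{m+1},\infty)$. We can therefore choose $z_{m+1}>y_{m+1}$ with $\tilde h(z_{m+1})\ge\tilde f(y_{m+1})$ if $y_{m+1}$ is a peak, and with the reverse inequality if it is a trough. The sequence $z_0<\dots<z_{m+1}$ alternates for $\tilde h$. Hence $N(\tilde f)\le N(\tilde h)$.

(ii) The density in (3.4) puts mass at most $e^{-\beta_1\Phi u}$ beyond $x+u$. So for every $u>0$,
$$
|f(x)-h(x)|\le\sup_{x\le y\le x+u}|h(y)-h(x)|+2\|h\|e^{-\beta_1\Phi u}+\frac1{\beta_1\Phi}.
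$$
Thus $f(x)\to h(x)$ as $\gamma_1\uparrow1$, uniformly in $\gamma_2\in(\gamma_1,1)$. Any fixed alternating sequence for $\tilde h$ therefore also alternates for $\tilde f$ once $\gamma_1$ is close enough to $1$. ∎

In the setting of Wang and Zhang (2019) we have $w\equiv0$, $\xi\in C^1$ and $W\in C^2(0,\infty)$. Differentiating $h=1/\nu$ gives $\tilde h'=-g$, where

$$
g(y)=\xi'(y)+(1-\xi'(y))\,\frac{W''(\bar\xi(y))\,W(\bar\xi(y))}{W'(\bar\xi(y))^2}. \tag{5.1}
$$

Theorem 3 then has the following consequence.

**Corollary 1.** *Let $w\equiv0$, $\xi\in C^1$ and $W\in C^2(0,\infty)$. If $g$ changes sign exactly $m<\infty$ times, then $S\le m$ for all rates $\gamma_1<\gamma_2<1$, and $S=m$ when $\gamma_1$ is close enough to $1$. Moreover, $S\le1$ for all such rates if and only if $g$ changes sign at most once.*

**Remark 2.** Since $\tilde h\to-\infty$, the function $g$ cannot be nonpositive on a half-line $[a,\infty)$. Cases (iii), (iv) and (vi) of Wang and Zhang (2019) therefore never occur.

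We next compute the switching levels, starting from the highest. Put $p_j=\beta_2$ for even $j$, $p_j=\beta_1$ for odd $j$, and $b_0=\infty$. Given $b_j$, define for $x\in I$ with $x\le b_j$

$$
F_j(x)=\int_x^{b_j}(p_j\nu h-1)(y)\,\Lambda(x,y)^{p_j}\,dy+\Lambda(x,b_j)^{p_j}h(b_j).
$$

The last term is absent for $j=0$, so that $F_0=f_2$. Then put

$$
b_{j+1}=\sup\{x\in I:\ x<b_j,\ (-1)^j(F_j(x)-h(x))>0\}, \tag{5.2}
$$

and stop if this set is empty.

**Theorem 4.** *In the setting of Theorem 1, suppose that $h$ is continuous and that $S<\infty$, as is the case when $N(\tilde h)<\infty$. Then (5.2) produces exactly $S$ levels $\infty>b_1>\dots>b_S>0$. With $b_{S+1}=0$, we have $f=F_j$ on $(b_{j+1},b_j)$ for $0\le j\le S$. The rule that uses $\gamma_2$ on this interval for even $j$, and $\gamma_1$ for odd $j$, is optimal.*

**Proof.** The continuous function $f-h$ has the sign of $\tilde f'$ almost everywhere. By Theorem 3 it changes sign exactly $S$ times, and its last nonzero sign is negative. Hence the recursion
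$$c_0=\infty,\qquad c_{j+1}=\sup\{x<c_j:(-1)^j(f(x)-h(x))>0\}$$
produces exactly $S$ finite levels $c_1>\dots>c_S>0$, and $f=h$ at each of them. Put $c_{S+1}=0$.

Suppose that $b_j=c_j$. On $(c_{j+1},c_j)$, both $f$ and $F_j$ solve $F'=1+p_j\nu(F-h)$. They agree at $c_j$ if $j\ge1$, and both are bounded if $j=0$. So they coincide on this interval, and $(-1)^j(F_j-h)\le0$ there. If $j=S$, the recursion (5.2) stops.

If $j<S$, suppose that this inequality also held on a left neighbourhood of $c_{j+1}$. Then $F_j$ would solve (4.1) there, and would equal $f$ by Gronwall's inequality. This contradicts the definition of $c_{j+1}$. Hence $b_{j+1}=c_{j+1}$, which completes the induction. Optimality follows from Theorem 1(iii). ∎

In the setting of Corollary 1 we have $(h-F_j)'=-g+p_j\nu(h-F_j)$, and so

$$
h(x)-F_j(x)=\int_x^{b_j}\Lambda(x,y)^{p_j}g(y)\,dy. \tag{5.3}
$$

For $j=0$ this improper integral is the function $G_2$ of Wang and Zhang. Their solution is the case in which the recursion stops after at most one level.

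## 6 Examples

In this section $w\equiv0$, $I=(0,\infty)$ and $\gamma_2<1$.

**Example 1 (affine draw-down).** Let $X(t)=x+\mu t+\sigma B(t)$, where $B$ is a standard Brownian motion and $\sigma>0$. Let $\xi(y)=ky-d$ with $k<1$ and $d\ge0$. Since $\tfrac12\sigma^2W''+\mu W'=qW$,
$$
g=k+\frac{2(1-k)}{\sigma^2}\,(qh^2-\mu h).
$$
This is a quadratic in the increasing function $h$. Hence $S\le2$, and Theorem 4 solves the problem for all parameter values. The same holds for the Cramér–Lundberg process with exponential claims, because its scale function is also a linear combination of two exponentials.

The numerical section of Wang and Zhang (2019) uses $\mu=0.03$, $\sigma=0.4$ and $q=0.01$. With $k=0.1$ these values give
$$g=0.1125\,(h-\tfrac13)(h-\tfrac83).$$
They take $d=1$. For $d=0$, the function $h$ increases from $0$ to $1/\Phi\approx4.70$, so $g$ changes sign twice and their Assumption 1 fails.

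**Proposition 3.** *For Brownian motion with drift and $\xi(y)=ky$, $0<k<1$, we have $S=0$ if $f_2\le h$ everywhere, and $S=2$ otherwise. If $\mu>0$ and the other parameters are fixed, then $S=2$ for all sufficiently small $q$.*

**Proof.** If $f_2\le h$, the recursion (5.2) stops at once. Otherwise $b_1$ exists. Here
$$\Lambda(x,y)=\Big(\frac{W((1-k)x)}{W((1-k)y)}\Big)^{1/(1-k)},$$
so by (5.3) the difference $h(x)-F_1(x)$ has the sign of
$$
\int_x^{b_1}W((1-k)y)^{-\beta_1/(1-k)}\,g(y)\,dy .
$$
This integral tends to $+\infty$ as $x\downarrow0$, because $W(z)\sim2z/\sigma^2$, $g(0+)=k>0$ and $\beta_1/(1-k)>1$. Hence $b_2$ exists and $S=2$.

Let $\mu>0$ and $q\downarrow0$. Then $W$ converges, together with its derivative, to the bounded function $(1-e^{-2\mu z/\sigma^2})/\mu$. So $h(1)$ stays bounded. By Fatou's lemma, $f_2(1)=(\beta_2-1)\int_1^\infty\Lambda(1,y)^{\beta_2}dy\to\infty$. Thus $f_2(1)>h(1)$ for small $q$. ∎

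**Example 2 (classical ruin).** Complicated optimal rules do not require a complicated draw-down function. The next theorem describes all low-tax regions that occur for classical ruin in a class of smooth Cramér–Lundberg models.

**Theorem 5.** *Let $\xi\equiv0$ and $w\equiv0$. Fix $q>0$ and $0\le\gamma_1<\gamma_2<1$. For $O\subset(0,\infty)$ the following are equivalent.*

*(a) $O$ is bounded and open.*

*(b) $O=\{f>h\}$ for some Cramér–Lundberg process with positive safety loading whose claim density is $C^\infty$ on $[0,\infty)$ and has bounded support.*

*Moreover, the process in (b) can be chosen so that $\{f<h\}=(0,\infty)\setminus\overline O$.*

The proof is in Appendix A.5. For such a process, Theorem 1(iii) forces the rate $\gamma_1$ almost everywhere on $O$ and the rate $\gamma_2$ almost everywhere off $\overline O$. For instance, the choice $O=\bigcup_{m\ge1}\big(1+\frac1{2m+1},\,1+\frac1{2m}\big)$ forces infinitely many switches in $[1,2]$.

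## 7 Comparison with threshold strategies

Let $\delta_b=\gamma_1\mathbf 1_{\{y<b\}}+\gamma_2\mathbf 1_{\{y\ge b\}}$ be the threshold rule at level $b$. Put $f^{\rm thr}(x)=\sup_{b\ge x}f_{\delta_b}(x)$, so that the threshold may depend on the initial surplus.

**Theorem 6.** *Let $w\equiv0$ and $\gamma_2<1$, and let $\bar\xi$ be nondecreasing. Then $f^{\rm thr}\ge\gamma_2f$.*

*If $\gamma_1=0$ and $X$ is any Brownian motion with drift, the infimum of $f^{\rm thr}(0)/f(0)$ over all positive nondecreasing $\bar\xi$ on $[0,\infty)$ equals $\gamma_2$.*

**Proof.** The function $h=1/\nu$ is nondecreasing, and $\beta_2-1=\gamma_2\beta_2$. Hence
$$
f_2(b)=\gamma_2\int_b^\infty h(y)\,\beta_2\nu(y)\Lambda(b,y)^{\beta_2}\,dy\ge\gamma_2h(b).
$$
Put $R(b)=f_1(x)-\Lambda(x,b)^{\beta_1}f_1(b)\ge0$. By (3.3),
$$
f_{\delta_b}(x)=R(b)+\Lambda(x,b)^{\beta_1}f_2(b)\ge\gamma_2\big(R(b)+\Lambda(x,b)^{\beta_1}h(b)\big).
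$$
By Theorem 2, the supremum over $b$ of the last bracket is the optimal return for rates in $[\gamma_1,1]$. That is at least $f(x)$, which proves the first claim.

For Brownian motion, $W/W'$ is an increasing bijection from $(0,\infty)$ onto $(0,1/\Phi)$. So every nondecreasing $h$ with values in $(0,1/\Phi)$ comes from a nondecreasing depth. Fix $A>0$, an integer $m\ge1$, and $\eta>0$ with $\eta e^{mA}<1/\Phi$. Let $h=\eta e^{jA}$ on consecutive intervals of lengths $A\eta e^{jA}$, for $j=0,\dots,m-1$, and let $h=\eta e^{mA}$ afterwards.

In the variable $s=\int_0^y\nu$, formula (3.3) becomes
$$
f_\delta(0)=\int_0^\infty c(s)\,e^{-\int_0^sc}\,\varphi(s)\,ds,\qquad c=\beta_\delta-1,\quad\varphi=he^{-s}.
$$
For $0\le u<A$ and $j\ge0$ we have $\varphi(jA+u)\le\eta e^{-u}$, with equality when $j<m$.

Put $c_2=\beta_2-1$, so that $c_2/(1+c_2)=\gamma_2$. Summing over periods, a threshold at $s=jA+u$ earns at most
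$$
\eta\gamma_2\Big(e^{-u}+\frac{e^{-c_2(A-u)}}{1-e^{-c_2A}}\Big)\le\eta\gamma_2\Big(e^{-A}+\frac1{1-e^{-c_2A}}\Big).
$$
The inequality holds at $u=0$ and $u=A$, and hence in between by convexity.

Now let $0<\epsilon<A$. The rule that uses $\gamma_2$ for $s\in[jA,jA+\epsilon]$, $j<m$, and the rate $0$ elsewhere, earns at least $\eta e^{-\epsilon}(1-e^{-c_2m\epsilon})$. The ratio of the two bounds does not involve $\eta$. It tends to $\gamma_2$ on letting $m\to\infty$, then $\epsilon\to0$, and then $A\to\infty$. ∎

## Appendix

### A.1 Proof of Proposition 1

By (F1), $d\mathbb Q=e^{\Phi r-qT_r}d\mathbb P_x$ defines a probability measure, under which $T_r<\infty$. Let $\varrho\le T_r$ be a stopping time. By the strong Markov property and (F1), the density of $\mathbb Q$ on $\mathcal F_\varrho\cap\{\varrho<\infty\}$ is $e^{\Phi(X(\varrho)-x)-q\varrho}$. So up to time $T_r$, $\mathbb Q$ is the measure in (F2).

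For $s\le r$, the path between $T_s$ and $T_r$ is independent of $\mathcal F_{T_s}$ under $\mathbb Q$. Hence $(\varepsilon_s)_{s\le r}$ is a Poisson point process relative to $(\mathcal F_{T_s})$. The compensation formula states that
$$\mathbb E^{\mathbb Q}\sum_{s\le r}Z_s(\varepsilon_s)=\mathbb E^{\mathbb Q}\int_0^r n(Z_s)\,ds$$
for every nonnegative predictable $Z$.

Put
$$
\alpha_s=\gamma(T_s),\qquad Y_s=\bar U(T_s)=x+\int_0^s(1-\alpha_u)\,du,\qquad \zeta=\inf\{s:\bar\varepsilon_s>\bar\xi(Y_s)\}.
$$
The process $Y$ is continuous and adapted, so every Borel function of $Y$ is predictable. The depth is bounded away from zero on $[x,x+r]$. Hence only finitely many excursions with $s\le r$ can satisfy the condition defining $\zeta$, and the infimum is attained when $\zeta\le r$.

During $[T_{s-},T_s)$ we have $\bar U=Y_s$. It follows that $\tau\in[T_{\zeta-},T_\zeta)$ if $\zeta\le r$, and that $\tau>T_r$ if $\zeta>r$.

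For progressively measurable $Z$, bounded up to $T_r$, the substitution $t=T_s$ and the change of measure give

$$
\mathbb E_x\int_0^{\tau\wedge T_r}e^{-qt}Z(t)\,d\bar X(t)=\mathbb E^{\mathbb Q}\int_0^{\zeta\wedge r}e^{-\Phi s}Z(T_s)\,ds. \tag{A.1}
$$

*The terminal payoff.* Assume first that $w\ge0$. Let $J_y$ be the value of an excursion at its first passage above $\bar\xi(y)$, and put
$$\lambda(y)=n\big(e^{\Phi J_y}w(y,y-J_y);\ \bar\varepsilon>\bar\xi(y)\big).$$
On $\{\zeta\le r\}$, with $J=J_{Y_\zeta}(\varepsilon_\zeta)$, we have $X(\tau)=x+\zeta-J$ and $U(\tau)=Y_\zeta-J$. Changing measure at $\tau$ and compensating, we get

$$
\mathbb E_x\big[e^{-q\tau}w(\bar U(\tau),U(\tau));\ \tau<T_r\big]=\mathbb E^{\mathbb Q}\int_0^{\zeta\wedge r}e^{-\Phi s}\lambda(Y_s)\,ds. \tag{A.2}
$$

To identify $\lambda$, apply (A.2) with starting point $y$ and $\gamma\equiv1$. Then $Y\equiv y$, $\tau=\ell_y$, and $\mathbb Q(\zeta>s)=e^{-(\nu(y)-\Phi)s}$ for $s\le r$. The right side of (A.2) is therefore $\lambda(y)(1-e^{-\nu(y)r})/\nu(y)$. Letting $r\to\infty$ and using (2.2) gives
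$$\lambda=\nu h-1.$$
For signed $w$, apply this to the positive and negative parts of $w$ and subtract.

*The term containing $F$.* Since $Y$ is nondecreasing and Lipschitz,
$$F(Y_s)=F(x)+\int_0^sF'(Y_u)(1-\alpha_u)\,du.$$
Therefore
$$
e^{-\Phi r}F(Y_r)\mathbf 1_{\{\zeta>r\}}=F(x)+\int_0^{\zeta\wedge r}e^{-\Phi s}\big[(1-\alpha_s)F'-\Phi F\big](Y_s)\,ds-e^{-\Phi\zeta}F(Y_\zeta)\mathbf 1_{\{\zeta\le r\}}.
$$
By compensation and (F2),
$$\mathbb E^{\mathbb Q}\big[e^{-\Phi\zeta}F(Y_\zeta);\ \zeta\le r\big]=\mathbb E^{\mathbb Q}\int_0^{\zeta\wedge r}e^{-\Phi s}\big[(\nu-\Phi)F\big](Y_s)\,ds.$$
Hence

$$
\mathbb E_x\big[e^{-qT_r}F(\bar U(T_r));\ T_r<\tau\big]=F(x)+\mathbb E^{\mathbb Q}\int_0^{\zeta\wedge r}e^{-\Phi s}\big[(1-\alpha_s)F'-\nu F\big](Y_s)\,ds. \tag{A.3}
$$

Add (A.1) with $Z=\gamma$, (A.2) and (A.3). Apart from the factor $e^{-\Phi s}$, the total integrand is
$$\alpha_s+\nu h-1+(1-\alpha_s)F'-\nu F=\mathcal A_{\alpha_s}F,$$
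evaluated at $Y_s$. A second use of (A.1) gives (3.1). ∎

### A.2 Proof of Proposition 2

Let $F$ be the right side of (3.3). Since $\beta_\delta\nu\ge\Phi$, we have $|F|\le\|h\|+1/\Phi$. Differentiation shows that $F$ solves (3.2). Two solutions of (3.2) differ by a multiple of the unbounded function $\exp\int\beta_\delta\nu$, so $F$ is the only bounded one.

Use (3.2) to define $F'$ at every point. Then $\mathcal A_{\delta(y)}F(y)=0$ for all $y$, and Proposition 1 with $r\to\infty$ gives $f_\delta=F$. Formula (3.4) follows from (3.3) by integration by parts. ∎

### A.3 Proof of Theorem 1

We have $\int_x^\infty\Lambda(x,y)^{\beta_2}\nu(y)\,dy=1/\beta_2$. So $\mathcal T$ is an order-preserving contraction on the bounded continuous functions on $I$, with constant
$$\frac{\beta_2-\beta_1}{\beta_2}=\frac{\gamma_2-\gamma_1}{1-\gamma_1}<1 .$$
Equation (4.1) can be written as
$$
F'=1+\beta_2\nu\,(F-h)-(\beta_2-\beta_1)\nu\,(F-h)^+ .
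$$
The integrating factor $\Lambda(x,\cdot)^{\beta_2}$ shows that its bounded solutions are exactly the fixed points of $\mathcal T$. Hence (4.1) has a unique bounded solution $F$. Since $\mathcal Tf_2\ge f_2$, the iterates $\mathcal T^mf_2$ increase to $F$ at the stated rate.

Let $\delta=\gamma_1\mathbf 1_{\{F>h\}}+\gamma_2\mathbf 1_{\{F\le h\}}$. By (4.1) we may take $F'=1+\beta_\delta\nu(F-h)$ at every point. For $c\in[\gamma_1,\gamma_2]$ this gives
$$
\mathcal A_cF=\beta_\delta\,\nu\,(F-h)(\delta-c)=-\beta_\delta\,\nu\,|F-h|\,|c-\delta| .
$$
Insert this into (3.1) and let $r\to\infty$, using monotone convergence on the right. We obtain (4.2) with $F,\delta$ in place of $f,\delta^*$. Thus $f_\gamma\le F$ for every strategy, with equality for the rule $\delta$. Hence $F=f$ and $\delta=\delta^*$, which proves (i) and (ii).

For (iii), let $\delta$ be any rule. By Proposition 2, $f_\delta=f$ if and only if $f$ solves (3.2). By (4.1), this means that $(\beta_\delta-\beta_{\delta^*})(f-h)=0$ almost everywhere. ∎

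### A.4 Proof of Theorem 2

Fix $x$. For $C\in\mathbb R$, put $F(y)=f_1(y)+C\Lambda(x,y)^{-\beta_1}$ on $[x,\infty)$. We may take $F'=1+\beta_1\nu(F-h)$ at every point, and then
$$
\mathcal A_cF=-\beta_1(c-\gamma_1)\,\nu\,(F-h).
$$

First take $C=C_b:=\Lambda(x,b)^{\beta_1}(h(b)-f_1(b))$, so that $F(b)=h(b)$. Under the strategy described in the theorem, $\bar U\le b$, and at each time either $\gamma=\gamma_1$ or $\bar U=b$. So the integrand on the right of (3.1) vanishes, and $F(\bar U)$ is bounded. The return of this strategy is therefore $f_1(x)+C_b$.

Next take $C=\sup_{b\ge x}C_b$. This is finite because $h$ and $f_1$ are bounded. Then $F\ge h$ on $[x,\infty)$, so $\mathcal A_cF\le0$ for all $c\in[\gamma_1,1]$. The third term on the left of (3.1) is at least $-\|h\|e^{-\Phi r}$. Letting $r\to\infty$ gives $f_\gamma(x)\le f_1(x)+C$ for every strategy. ∎

### A.5 Proof of Theorem 5

Consider a Cramér–Lundberg process with unit premium rate and smooth Lévy density $\pi$. Put $K(y)=q+\int_y^\infty\pi$. Then $\psi(\theta)-q=\theta(1-\widehat K(\theta))$, where the hat denotes the Laplace transform. Hence $W=1+K*W$, with convolution on $[0,\infty)$. It follows that $W$ is smooth, that $W(0)=1$ and $W'(0)=K(0)$, and that

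$$
W'=K+K*W',\qquad W''=K'+K(0)K+K*W''. \tag{A.4}
$$

Multiplying $\psi$ and $q$ by the same positive constant changes $W$ only by a constant factor. It leaves $\nu$, $h$ and $f$ unchanged, as well as the claim law and the sign of the loading. So we may normalize the premium rate to one, and it suffices to construct a model for some positive discount rate.

**(b) implies (a).** The functions $f$ and $h$ are continuous, so $O$ is open. By (3.3), $f\le\int_0^\infty\gamma_2e^{-\Phi s}ds=\gamma_2/\Phi$, as one sees by substituting $s=\int_x^y\beta_{\delta^*}$. Since $h(y)\to1/\Phi$ as $y\to\infty$, the set $O$ is bounded.

**(a) implies (b).** We first prescribe the sign of $f-h$, and then recover a claim density from (A.4). Write $\beta=\beta_2>1$.

*Step 1: a local solution of the HJB equation.* Choose $L>2$ with $\overline O\subset[0,L-2]$. Every closed set is the zero set of a nonnegative smooth function. So there are smooth $v_1,v_2\ge0$ on $[0,\infty)$ with
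$$
\{v_1>0\}=O,\qquad\{v_2>0\}=[0,\infty)\setminus\overline O,\qquad v_2(y)=(1+y)^{\beta-1}\ \text{ for }y\ge L-1 .
$$
For small $\eta>0$, define on $[0,L]$ the positive functions
$$
F(y)=1+y-\eta(1+L)^\beta-\eta\int_y^L(\beta_1v_1-\beta_2v_2),\qquad \nu_*=\frac{1+\eta(v_1-v_2)}{F}.
$$
Since $v_1v_2=0$,

$$
\nu_*F-1=\eta(v_1-v_2),\qquad F'=1+\beta_1(\nu_*F-1)^+-\beta_2(\nu_*F-1)^- . \tag{A.5}
$$

On $[L-1,L]$ we have $F=1+y-\eta(1+y)^\beta$ and $\nu_*=1/(1+y)$. Extend $\nu_*$ by $1/(1+y)$ beyond $L$, and put
$$W_*(y)=\exp\int_0^y\nu_*,\qquad \kappa=W_*'(0),\qquad\rho=W_*''.$$
Then $W_*$ is smooth. It is proportional to $1+y$ on $[L,\infty)$, so $\rho$ vanishes there. As $\eta\to0$, $W_*$ tends to $1+y$ in $C^2[0,L]$. For all small $\eta$ we therefore have

$$
\tfrac34\le\kappa\le\tfrac54,\qquad\|\rho\|e^{2L}<\tfrac18,\qquad\int_0^\infty|\rho|<\tfrac14,\qquad W_*(L)\le2(1+L). \tag{A.6}
$$

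*Step 2: the kernel of $W_*$ is decreasing.* Let $K$ be the solution of the linear Volterra equation $K=W_*'-W_*'*K$. It is smooth, $K(0)=\kappa$, and

$$
K'=\rho-\kappa K-\rho*K. \tag{A.7}
$$

We claim that $K>0$ and $\frac12<-K'/K<2$ everywhere. If not, let $y\ge0$ be the first point at which this fails. Integrating the bounds on $[0,y)$ gives
$$K(y)\ge\kappa e^{-2y}>0,\qquad K(y-z)\le e^{2z}K(y)\quad(0\le z\le y).$$
Since $\rho$ vanishes beyond $L$, (A.6) and (A.7) yield
$$
\Big|\frac{K'(y)}{K(y)}+\kappa\Big|\le\frac{\|\rho\|e^{2L}}{\kappa}+\|\rho\|\int_0^Le^{2z}\,dz\le2\|\rho\|e^{2L}<\frac14 .
$$
So the claim holds at $y$, a contradiction.

Thus $K$ decreases exponentially to zero. The function $W_*'$ is bounded and eventually equal to a positive constant. Letting $y\to\infty$ in $W_*'=K+K*W_*'$ therefore gives $\int_0^\infty K=1$.

*Step 3: a family of risk models.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. For $M\ge L$ put
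$$
\pi_M(y)=-K'(y)\chi(y-M),\qquad D_M(y)=-\int_0^yK'(z)\big(1-\chi(z-M)\big)\,dz,\qquad q_M=D_M(\infty)>0 .
$$
Model $M$ has unit premium rate, Lévy density $\pi_M$ and discount rate $q_M$. The density $\pi_M$ is nonnegative and smooth, with bounded support. The loading is positive, because
$$\int_0^\infty y\,\pi_M(y)\,dy<-\int_0^\infty yK'(y)\,dy=1 .$$
The kernel of this model is $K_M(y)=q_M+\int_y^\infty\pi_M=K(y)+D_M(y)$.

Let $W_M$ be its scale function, and put $\Delta=W_M''-\rho$. From (A.4) for $K_M$ and (A.7),
$$
\Delta=\big(D_M'+\kappa D_M+D_M*\rho\big)+K_M*\Delta .
$$
The function $D_M$ is nonnegative and nondecreasing, so $|D_M*\rho|\le D_M/4$ by (A.6). The bracket is therefore at least $D_M/2$, and it vanishes on $[0,M]$. Since $K_M\ge0$, the Neumann series of this Volterra equation gives

$$
\Delta=0\ \text{ on }[0,M],\qquad\Delta\ge D_M/2\ \text{ on }[0,\infty). \tag{A.8}
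$$

The functions $W_M$ and $W_*$ have the same value and slope at $0$. Hence $W_M=W_*$ on $[0,M]$ and $W_M\ge W_*$ everywhere. Moreover $W_M$ is convex on $[L,\infty)$, with $W_M''(y)>0$ for large $y$.

*Step 4: matching at $L$.* In model $M$, the value $f_2(L)$ equals
$$
V(M)=(\beta-1)\int_L^\infty\Big(\frac{W_*(L)}{W_M(y)}\Big)^\beta dy .
$$
The integrand is at most $((1+L)/(1+y))^\beta$, with equality for $y\le M$. It is continuous in $M$, because $K_M$ depends continuously on $M$ in the supremum norm. By dominated convergence, $V$ is continuous and
$$\lim_{M\to\infty}V(M)=1+L>F(L).$$

Now take $M=L$. By Step 2, for $y\ge L+2$,
$$D_L(y)\ge K(L+1)-K(L+2)\ge\tfrac34e^{-2(L+1)}(1-e^{-1/2})=:4a .$$
The constant $a>0$ does not depend on $\eta$. Integrating (A.8) twice and using (A.6), we get
$$
\frac{W_L(y)}{W_*(L)}\ge\frac{1+y+\frac a2\big((y-L-2)^+\big)^2}{1+L},\qquad y\ge L .
$$
Hence $V(L)\le1+L-a'$ for some $a'>0$ independent of $\eta$.

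Fix $\eta$ so small that (A.6) holds and $\eta(1+L)^\beta<a'$. Then $V(L)<F(L)$. By the intermediate value theorem, there is $M>L$ with $V(M)=F(L)$. We work in this model from now on.

*Step 5: identification of the optimal return.* On $(0,L]$ we have $\nu=\nu_*$ and $h=1/\nu_*$. By (A.5), $F$ solves (4.1) there.

For $y\ge x\ge L$, convexity gives $W_M(y)/W_M(x)\ge1+\nu(x)(y-x)$, with strict inequality for large $y$. Therefore
$$
f_2(x)<(\beta-1)\int_x^\infty\big(1+\nu(x)(y-x)\big)^{-\beta}dy=h(x),\qquad x\ge L .
$$
So $f_2$ solves (4.1) on $[L,\infty)$.

Since $F(L)=f_2(L)$, joining $F$ and $f_2$ at $L$ gives a bounded solution of (4.1). By Theorem 1 this solution is $f$. Thus $f-h$ has the sign of $v_1-v_2$ on $(0,L]$ and is negative beyond $L$. Hence $\{f>h\}=O$ and $\{f<h\}=(0,\infty)\setminus\overline O$. ∎
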